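# When Finite Follow-up Separates Prevention from Delay: Cure Models with a Cure-Only Covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment that lowers the risk of an event by the end of a study may have prevented the event or only postponed it. Causal cure analyses usually separate these effects by assuming that follow-up outlasts every event. We determine when this assumption can be dropped in a nonparametric model with three restrictions. Treatment changes a patient's disease burden and clock, but not the unknown kernel that combines them. One continuous covariate shifts the burden alone. Burdens overlap between the arms.

For analytic, o-minimal kernels, which include the Gaussian copulas, we prove that prevention and delay are identified at any horizon if and only if the kernel is not Archimedean. For kernels analytic up to the axes, we also allow arbitrary random nonnegative delays whose law depends only on the undelayed event time. In that model we give a sufficient condition for identification, which is sharp for kernels of finite rank.

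Finally, we construct a matching estimator for the deterministic-clock model. Near an identified law, with two derivatives, covariate-independent censoring and $q$ further covariates, it estimates the delay at rate $n^{-2/(4+q)}$. In general this rate cannot be improved even if every patient's cure status is revealed.

## 1 Introduction

Adjuvant therapy may eradicate residual cancer or suppress it for a few years. A prophylactic antibiotic may stop an infection or move it past the day of discharge. Patients and clinicians value these outcomes differently, but within a study both appear as a lower event rate.

Li, Lanners and Engelhard (2026) address the distinction with two estimands. One is the effect $\pi$ on being event-free at a horizon $H$. The other is the effect $\Delta$ on mean event time among events before $H$. Each is estimated with its own matching metric, because cure and timing can depend on different covariates.

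These estimands describe the two survival curves, but they do not isolate the mechanisms. A pure delay pushes events past $H$ and makes $\pi$ positive. Pure prevention can change $\Delta$ by removing patients whose events would have been early or late.

We show that the premise of distinct covariates can identify the mechanisms themselves. Suppose that a covariate affects whether the event occurs but does not change the speed of the disease. For a given treated patient, we look for control patients whose value of this covariate is shifted just enough to reproduce the preventive effect. What remains between the two survival curves is delay. The difficulty is that short follow-up reveals neither cure probability, so the shift cannot be found by equating them.

Our contributions are as follows.

1. For analytic, o-minimal kernels shared by overlapping arms, the shift and the delay are identified exactly when the kernel is not Archimedean (Theorem 1). Dependence between susceptibility and speed, ordinarily a source of selection bias, supplies the identifying information.
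2. Standard mixture and promotion-time models are Archimedean. We characterize when a second covariate profile with the same delay restores identification (Corollary 1).
3. Under an algebraic condition on a kernel analytic up to the axes, identification survives random nonnegative delays, so rank preservation is not needed (Theorem 2).
4. Under smoothness and independent censoring, a matching estimator attains the optimal rates. It is root-$n$ for the delay when there are no further continuous covariates (Theorems 3a and 3b).

## 2 Literature Review

Variable importance matching learns a metric from an outcome model and then compares patients who are close in that metric (Lanners et al., 2023; Li et al., 2026). Our procedure also learns where the control group should be centered.

**Causal inference with a cured subpopulation.** The closest work is Wang, Deng and Zhou (2024), who identify effects among patients uncured under both arms using monotonicity and a substitutional variable. Torrini et al. (2026) give an alternative based on stratum-specific Cox models. Linero, Rubio and Basak (2026) decompose restricted mean survival into cure and latency components.

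These results use sufficient follow-up, a known cure threshold or a prescribed tail. Outside causal inference, cure fractions are likewise identified through follow-up, latency models or tail conditions (Maller and Zhou, 1996; Li, Taylor and Sy, 2001; Escobar-Bach and Van Keilegom, 2019). We need none of these, but we restrict how treatment acts, so the assumptions are not nested.

**Selection models and invariance.** Matching on an observed selection probability goes back to Ahn and Powell (1993). Arellano and Bonhomme (2017) identify selection models with analytic copulas, again with selection observed. Here it is unobserved, as in the parametric model of Poirier (1980). Our deterministic clock is a nonparametric version of the time transformation of Robins and Tsiatis (1991). Tedesco (2026) uses an excluded covariate for the different problem of Archimedean dependent censoring.

Several proof ideas have precedents. The cross-ratio characterization of Archimedean laws is due to Oakes (1989), and the equivalent curvature criterion is classical in web geometry (Blaschke and Bol, 1938). Coordinatewise symmetries are studied by Luce and Cohen (1983). Torgovitsky (2015) and D'Haultfœuille and Février (2015) obtain identification by iterating monotone maps. The ambiguity in the Archimedean case resembles that between labor- and capital-augmenting technical change (Diamond, McFadden and Rodriguez, 1978).

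## 3 Setup and Estimands

We observe $n$ independent copies of $(X,Z,Y,\delta)$. Here $Z\in\{0,1\}$ is treatment and $X=(W,V)\in[0,1]\times[0,1]^q$. The potential event times $T(z)$ may be infinite. With dropout time $D$, we observe $Y=\min(T,D,H)$ and $\delta=\mathbb I\{T\le \min(D,H)\}$.

Fix a profile $V=v_0$ and write

$$P_z(w,t)=\Pr\{T(z)\le t\mid W=w,\ V=v_0\}.$$

A *structure* has three parts.

- The *kernel* $C:(0,1)\times[0,1)\to[0,1)$ is continuous and strictly increasing in each argument on $(0,1)^2$, with $C(u,0)=C(0+,y)=0$.
- The *burdens* $a_0,a_1:[0,1]\to(0,1)$ are continuous and strictly increasing.
- The *clocks* $b_0,b_1:[0,\infty)\to[0,1)$ are increasing homeomorphisms.

All three are unknown and may depend on $v_0$. The risk in arm $z$ will be $C(a_z(w),b_z(t))$. The cure probability $1-C(a_z(w),1-)$ therefore does not depend on the clock.

The risk under prevention alone is $P^*(w,t)=C(a_1(w),b_0(t))$. It splits the horizon effect $\pi=P_0(\cdot,H)-P_1(\cdot,H)$ into

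$$\pi_{\rm prev}(w)=P_0(w,H)-P^*(w,H),\qquad \pi_{\rm post}(w)=P^*(w,H)-P_1(w,H).$$

The restricted mean time gained through delay is

$$\Delta_{\rm del}(w)=\int_0^H\{P^*(w,t)-P_1(w,t)\}\,dt .$$

We also define the *burden match* and the *delay map*,

$$\phi=a_0^{-1}\circ a_1,\qquad \psi=b_0^{-1}\circ b_1 .$$

Their domains are $\mathcal I=\{w:a_1(w)\in a_0([0,1])\}$ and $\mathcal T=\{t\le H:b_1(t)\le b_0(H)\}$.

### 3.1 Assumptions and Identification

**Assumption 1.** Consistency, unconfoundedness and positivity hold. Also $T\perp D\mid Z,X$ and $\Pr(D\ge H\mid Z,X)>0$. The covariates have full support, and the conditional risks are continuous in $x$.

This identifies $P_0$ and $P_1$ on $[0,1]\times[0,H]$.

**Assumption 2 (Two mechanisms).** For $z=0,1$, $P_z(w,t)=C(a_z(w),b_z(t))$.

The arms thus share a kernel, and $W$ does not enter the clocks. We also study the following alternative.

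**Assumption 2′ (Random delays).** $P_0(w,t)=C(a_0(w),b_0(t))$ and

$$P_1(w,t)=\int_0^t K(s,[0,t])\,P^*(w,ds),$$

where $K$ is an unknown Markov kernel with $K(s,[s,\infty))=1$. Moreover, $P_1(w,t)>0$ for every $t>0$.

**Assumption 3 (Overlap).** The intervals $a_0([0,1])$ and $a_1([0,1])$ share an interior point.

A quantity is *identified* if it takes the same value in every structure that satisfies the assumptions and produces the same $P_0,P_1$ on $[0,1]\times[0,H]$. Competing structures need only be continuous, whatever smoothness the true one has.

The cure probabilities themselves are not identified, since $C$ can be changed for $y>\max_z b_z(H)$. For the effects, direct substitution gives the following.

**Proposition 1.** For $w\in\mathcal I$, $P^*(w,t)=P_0(\phi(w),t)$. Hence $\phi$ determines $\pi_{\rm prev}$, $\pi_{\rm post}$ and $\Delta_{\rm del}$ on $\mathcal I$. Under Assumption 2,

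$$P_1(w,t)=P_0(\phi(w),\psi(t))\qquad\text{on }\mathcal I\times\mathcal T. \tag{1}$$

An *alignment* is any pair of nondecreasing maps $I\to[0,1]$ and $[0,\tau]\to[0,H]$ that satisfies (1) on a nondegenerate compact rectangle $I\times[0,\tau]$.

### 3.2 Mixture Cure Models with Dependence

Give each patient a susceptibility rank $U$ and a timing rank $R$, with copula $C$ and independent of $W$. Set $T(z)=b_z^{-1}(R)$ if $U\le a_z(W)$, and $T(z)=\infty$ otherwise. Then Assumption 2 holds.

Every patient uncured under both arms has $T(0)=\psi(T(1))$. If $a_1(w)\le a_0(w)$, then

$$\pi_{\rm prev}(w)=\Pr\{T(0)\le H,\ T(1)=\infty\mid W=w,\ V=v_0\}.$$

This is the probability that an event due by $H$ never happens. Assumption 2′ replaces the deterministic time change by a random one that is independent of $(U,W)$ given the undelayed time.

Call a kernel *Archimedean* if

$$C(u,y)=G\{f(u)g(y)\},$$

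where $f,g,G$ have continuous positive derivatives on their open domains, $f,g>0$ there, and $g(0+)=0$. When $W$ enters only through the cure parameter, this class contains the usual mixture model $C=uy$, the promotion-time model, and the transformation models of Zeng, Yin and Ibrahim (2006).

Call a kernel *regular* if it is real analytic on $(0,1)^2$, has positive first partial derivatives there, and is definable in an o-minimal expansion of the real field. Definability excludes infinite oscillation. It holds for formulas built from algebraic operations, $\exp$, $\log$, and the univariate and bivariate normal distribution functions and normal quantiles (Wilkie, 1999).

## 4 Methodology

We estimate (1) under Assumption 2. Choose an interval $I$ and a time $\tau\le H$ with $\phi(I)\subset(0,1)$ and $\psi(\tau)<H$. Put $t_1=\tau$ and choose $t_2\in(0,\tau)$. Split the sample into halves.

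### 4.1 Fitting Matched Risk Surfaces

In each half, let $\hat S^D_z(t)$ be the Kaplan–Meier estimate of $\Pr(D\ge t\mid Z=z)$, and set

$$\hat O_i(t)=\delta_i\,\mathbb I\{Y_i\le t\}\big/\hat S^D_{Z_i}(Y_i).$$

A matched group consists of the patients in one arm whose $W$ lies in a bin of width $h$ and whose $V$ lies in a fixed cube of side $h$ containing $v_0$. Within each group, regress $\hat O_i(t)$ linearly on $X_i$ and evaluate the fit at $(w,v_0)$.

The first half uses $h_1\asymp(\log n/n)^{1/(5+q)}$ and gives $\hat P_z$. The second uses $h_2\asymp n^{-1/(4+q)}$ and gives $\tilde P_z$.

### 4.2 Learning the Alignment

Among nondecreasing step functions with rational knots and values, choose $\hat\phi:I\to[0,1]$ and $\hat\psi:[0,\tau]\to[0,H]$ to minimize, within $1/n$,

$$\sup_{w\in I,\ t\le\tau}\big|\hat P_1(w,t)-\hat P_0(\hat\phi(w),\hat\psi(t))\big|. \tag{2}$$

Treated patients at $w$ are then compared with controls at $\hat\phi(w)$.

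### 4.3 Matching and Effect Estimation

Let $\hat s_j=\hat\psi(t_j)$. Estimate $\partial_wP_0$ and $\partial_tP_0$ at $(\hat\phi(w),\hat s_j)$ by forward difference quotients of $\hat P_0$ with step $h_1$. Call these $\hat d_j(w)$ and $\hat e_j(w)$, and put

$$\hat m_j=\hat e_j/\hat d_j,\qquad R_j(w)=\tilde P_1(w,t_j)-\tilde P_0(\hat\phi(w),\hat s_j).$$

To first order, the error in $\hat\phi$ cancels from $R_1/\hat d_1-R_2/\hat d_2$.

**Algorithm 1 (Offset matching).**

1. Fit $\hat P_z$ and $\tilde P_z$, and solve (2).
2. Return $\hat\pi_{\rm prev}(w)=\hat P_0(w,H)-\hat P_0(\hat\phi(w),H)$ and $\hat\pi_{\rm post}(w)=\hat P_0(\hat\phi(w),H)-\hat P_1(w,H)$.
3. Regress $R_1/\hat d_1-R_2/\hat d_2$ on $(\hat m_1,-\hat m_2)$ in $L^2(I)$, without an intercept. Call the coefficients $(\hat\gamma_1,\hat\gamma_2)$.
4. Return $\tilde\psi(\tau)=\hat s_1+\hat\gamma_1$.

If a step is undefined, return zero.

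## 5 Theoretical Results

Proofs are in the supplementary materials.

### 5.1 Identification of Prevention and Delay

**Theorem 1.** Suppose that Assumptions 1, 2 and 3 hold with a regular kernel $C$, and let $H>0$ be arbitrary.

(a) If $C$ is not Archimedean, every alignment is a restriction of $(\phi,\psi)$. The maps $\phi,\psi$ and their domains are identified. So are $\pi_{\rm prev}$, $\pi_{\rm post}$ and $\Delta_{\rm del}$ on $\mathcal I$.

(b) If $C$ is Archimedean, a continuum of structures produces the same data. Any two of them differ in $\pi_{\rm prev}(w)$ at every $w$, and in $\psi(t)$ at every $t>0$ in their common domain.

A second profile can resolve the exceptional case if it has different timing but the same delay.

**Corollary 1.** Suppose that Assumptions 1, 2 and 3 hold at two profiles $v_1,v_2$, which are known to share the clocks $b_0,b_1$. Let their kernels $C_1,C_2$ be regular and definable in the same o-minimal structure. Then $\psi$ and the two burden matches are identified if and only if there is no single $g$ giving Archimedean representations

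$$C_k(u,y)=G_k\{f_k(u)g(y)\},\qquad k=1,2.$$

### 5.2 Random Delays

Suppose that $C$ is analytic on $[0,1)^2$, including the axes, with $\partial_u\partial_yC(u,0)>0$ for $u\in[0,1)$. Near $y=0$, write

$$C(u,y)=\sum_{k\ge1}c_k(u)y^k,\qquad \mathcal V_k=\operatorname{span}(c_1,\dots,c_k).$$

The kernel has *finite rank* if $\dim\mathcal V_k$ is bounded.

**Theorem 2.** Consider such a kernel under Assumptions 1, 2′ and 3.

(a) If some $\mathcal V_k$ is not spanned by integer powers of $c_1$, then $\phi$ and its domain are identified, for every $H>0$ and every delay law $K$. So are $\pi_{\rm prev}$, $\pi_{\rm post}$ and $\Delta_{\rm del}$ on $\mathcal I$.

(b) If $C$ has finite rank and every $\mathcal V_k$ is spanned by such powers, there is a delay law under which $\phi$ and $\pi_{\rm prev}$ are not identified.

### 5.3 Optimal Rates

**Assumption 4.** For a constant $L$, the following hold.

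1. The density of $X$ lies in $[1/L,L]$, and the propensity score lies in $[1/L,1-1/L]$.
2. $D\perp(T,X)\mid Z$. Neither $T$ nor $D$ has an atom in $[0,H]$, and $\Pr\{\min(T,D)\ge H\mid Z,X\}\ge1/L$.
3. For each $t\le H$, both conditional risks have first and second derivatives in $x$ bounded by $L$. At $v_0$, the first and second derivatives of $P_0$ in $(w,t)$ are bounded by $L/t^2$.

Fix a reference law $P^\circ$ satisfying Assumptions 1, 2, 3 and 4 with a regular, non-Archimedean kernel. Suppose that its $a_0,a_1$ have continuous positive derivatives, as does $b_0$ on $t>0$. Suppose also that $\phi^\circ(I)\subset(0,1)$ and $\psi^\circ(\tau)<H$.

Let $\mathcal P(\eta)$ contain all laws satisfying Assumptions 1, 2 and 4, with the same $L$, for which

$$I\subset\mathcal I,\qquad \tau\in\mathcal T,\qquad \max_z\sup_{[0,1]\times[0,H]}|P_z-P^\circ_z|\le\eta .$$

Their kernels need not be analytic or definable. Put

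$$r_n=n^{-2/(4+q)},\qquad \epsilon_n=(\log n/n)^{2/(5+q)}.$$

**Theorem 3a (Upper bounds).** For all but countably many $t_2\in(0,\tau)$, there is $\eta>0$ such that, uniformly over $\mathcal P(\eta)$,

$$\tilde\psi(\tau)-\psi(\tau)=O_p(r_n),$$

$$\sup_I|\hat\pi_{\rm prev}-\pi_{\rm prev}|+\sup_I|\hat\pi_{\rm post}-\pi_{\rm post}|=O_p(\epsilon_n).$$

**Theorem 3b (Lower bounds).** Take the following reference law. The covariates are uniform, treatment is assigned by a fair coin, and there is no dropout. The kernel is the Gaussian copula with $0<|\rho|<1$, and

$$a_z(w)=\Phi(w-z/4),\qquad b_z(t)=\Phi(\log t-z/4).$$

Let $I=[1/2,3/4]$ and $\tau=H$. For $L$ large enough and every $\eta>0$, there is $c>0$ such that

$$\liminf_n\ \inf_{\check\psi}\ \sup_{\mathcal P(\eta)}\Pr\{|\check\psi-\psi(\tau)|\ge c\,r_n\}\ge c,$$

$$\liminf_n\ \inf_{\check\pi}\ \sup_{\mathcal P(\eta)}\Pr\Big\{\sup_I|\check\pi-\pi_{\rm prev}|\ge c\,\epsilon_n\Big\}\ge c.$$

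The infima are over all estimators, even those given every patient's cure status and uncensored event time.

## 6 Examples

These examples are analytical. We report no simulations or data analysis.

For a smooth kernel, write $m=C_y/C_u$. If the kernel is Archimedean, $m$ is a function of $u$ times a function of $y$.

**Correlated susceptibility and speed.** Consider the Gaussian copula in normal coordinates $(x_1,x_2)$. With $s^2=1-\rho^2$ and $\ell=\log\Phi$,

$$\partial_1\partial_2\log m=-\frac{\rho}{s^2}\left\{\ell''\Big(\frac{x_1-\rho x_2}{s}\Big)-\ell''\Big(\frac{x_2-\rho x_1}{s}\Big)\right\}.$$

The two arguments vary independently, and $\ell''$ is not constant. Theorem 1 therefore gives identification exactly when $\rho\neq0$.

**The logistic–lognormal mixture.** Take the working model of Li et al. (2026) without truncation at $H$, with $W$ excluded from the latency. At one profile its kernel is $uy$, so prevention and delay are not identified.

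Now take two profiles with different latency locations $\mu_1\ne\mu_2$, a common scale $\sigma$, and the same treatment shift in log time. Their kernels are $u\,g_k(y)$, with $g_k(y)=\Phi(\Phi^{-1}(y)-\mu_k/\sigma)$. A common generator would require $g_2=cg_1^\gamma$. Letting $y\to0$ forces $\gamma=1$, and letting $y\to1$ forces $c=1$, a contradiction. Corollary 1 thus gives identification, although competing structures are not required to be logistic or lognormal.

**Random delays.** For the copula $uy\{1+\varepsilon(1-u)(1-y)\}$ with $0<|\varepsilon|<1$, the function $c_1$ is quadratic and $\mathcal V_2=\operatorname{span}(u,u^2)$. No other power of $c_1$ lies in $\mathcal V_2$, so Theorem 2(a) applies.

In contrast, $(uy+u^2y^3)/2$ falls under Theorem 2(b). It is not Archimedean, because $ym/u$ tends to $1$ at both axes without being constant. Random delays therefore require more than deterministic ones do.

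**Definability cannot be dropped.** The analytic kernel

$$\tfrac12uy\{1+\tfrac1{10}uy\sin\log(u/y)\}$$

is not Archimedean, by the same test. Yet it is invariant under $(u,y)\mapsto(\lambda u,y/\lambda)$ when $\log\lambda^2$ is a period of the sine. Identification then fails whenever both versions of the treated burden overlap the control burdens.

## 7 Conclusion

With a cure-only covariate and a regular kernel shared by overlapping arms, finite follow-up separates prevention from delay precisely outside the Archimedean class. The appropriate controls have the same burden as the treated patients, which generally means a different covariate value.

The structural assumptions need subject-matter support. If the clock could depend freely on $W$, any reduction in risk could be explained as delay. The constants in Theorem 3a depend on the reference law and are not claimed to be uniform near Archimedean kernels. Theorem 2 uses behavior near time zero, and we prove no estimation rate for it.

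# Supplementary Materials

## A Proofs

### A.1 Proof of Theorem 1

We use three facts about o-minimal structures (van den Dries, 1998).

- Derivatives of definable functions are definable.
- The fibers of a definable map have a uniformly bounded number of connected components.
- A definable function on $(0,1)$ is constant or strictly monotone near $0$.

**Lemma 1.** Let $C$ be regular, let $J\subset(0,1)$ be a nondegenerate compact interval, and let $0<y_0<1$. Suppose that $\alpha:J\to(0,1)$ and $\beta:(0,y_0]\to[0,1)$ satisfy

$$C(\alpha(u),\beta(y))=C(u,y). \tag{3}$$

Then either both maps are the identity, or $\beta$ has no fixed point and $C$ is Archimedean with analytic $f,g$.

**Proof.** Put $u_0=\max J$. The equation $C(\alpha(u_0),\beta(y))=C(u_0,y)$ and the implicit function theorem show that $\beta$ is positive and analytic, with $\beta'>0$ and $\beta(0+)=0$.

If $\beta$ has a fixed point, strict monotonicity in (3) makes $\alpha$ the identity, and then $\beta$ is the identity too. Assume from now on that $\beta$ has no fixed point.

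*Extension to the corner.* For $0<u\le u_0$, define $\alpha(u)$ by

$$C(\alpha(u),\beta(y_0))=C(u,y_0).$$

A unique solution exists, because $C(\cdot,\beta(y_0))$ increases continuously from $0$ to $C(u_0,y_0)$ on $(0,\alpha(u_0)]$. This extension is analytic, with $\alpha'>0$ and $\alpha(0+)=0$.

For fixed $y$, both sides of (3) are analytic in $u$ and agree on $J$. Hence (3) holds on $(0,u_0]\times(0,y_0]$. Replacing both maps by their inverses if necessary, we may assume that $\beta(y)<y$.

*An invariant.* Let $\sigma(u,y)=(\alpha(u),\beta(y))$ and

$$\theta=\frac{C_{uy}}{C_uC_y}.$$

Differentiating (3) shows that $\theta\circ\sigma=\theta$. The definable map $(C,\theta)$ is therefore constant on orbits of $\sigma$. Let $N$ bound the number of components of its fibers.

Since $\alpha(0+)=0$ and $\beta(y)<y$, there is $u_N>0$ such that $\sigma^N$ is defined on $Q=(0,u_N)\times(0,y_0)$. Every point of $Q$ has $N+1$ distinct iterates, counting itself.

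Suppose that the Jacobian of $(C,\theta)$ is nonzero at a point of $Q$. By the chain rule it is nonzero at all of these iterates. They are then $N+1$ isolated points of one fiber, which is impossible. The Jacobian thus vanishes on $Q$, and by analyticity on $(0,1)^2$.

*The form of the kernel.* With $m=C_y/C_u$,

$$\partial_u\partial_y\log m=\partial_y(\theta C_u)-\partial_u(\theta C_y)=C_u\theta_y-C_y\theta_u=0 .$$

Hence $m=E'(y)/F'(u)$ for analytic $E,F$ with positive derivatives. In the coordinates $(F,E)$, which range over a rectangle, $C$ is constant on each segment $F+E=\text{constant}$. So $C=G(fg)$ with $f=e^F$ and $g=e^E$.

Finally, suppose that $E(0+)$ is finite. Choose $u_1<u_2$ close together and $y>0$ with $F(u_2)+E(0+)=F(u_1)+E(y)$. Then $C(u_2,0+)=C(u_1,y)>0$, a contradiction. Therefore $g(0+)=0$. ∎

**Proof of part (a).** Given an alignment $(\bar\phi,\bar\psi)$ on $I\times[0,\tau]$, put

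$$\alpha=a_0\circ\bar\phi\circ a_1^{-1},\qquad \beta=b_0\circ\bar\psi\circ b_1^{-1}.$$

These satisfy (3) with $J=a_1(I)$ and $y_0=b_1(\tau)$. By Lemma 1 both are the identity, so the alignment is a restriction of $(\phi,\psi)$.

Any competing structure supplies an alignment on its own domain $\bar{\mathcal I}\times[0,\bar\tau]$, which is nondegenerate by Assumption 3. At the left endpoint of $\bar{\mathcal I}$, either $w=0$ or $\bar\phi(w)=0$. At the right endpoint, either $w=1$ or $\bar\phi(w)=1$. Similarly, $\bar\tau=H$ or $\bar\psi(\bar\tau)=H$.

The strictly increasing maps $\phi,\psi$ cannot extend beyond these endpoints, so the domains coincide. Proposition 1 then identifies the effects.

**Proof of part (b).** Keep $C,a_0,b_0$ fixed. For $\lambda$ near $1$, set

$$a_1^\lambda=f^{-1}(\lambda\, f\circ a_1),\qquad b_1^\lambda=g^{-1}(\lambda^{-1}g\circ b_1)\quad\text{on }[0,H].$$

Extend $b_1^\lambda$ to a clock. Compactness makes these maps well defined, and overlap persists for $\lambda$ near $1$.

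The surface $P_1$ is unchanged on $[0,1]\times[0,H]$. But $C(a_1^\lambda(w),b_0(H))$ is strictly increasing in $\lambda$, and $b_0^{-1}(b_1^\lambda(t))$ is strictly decreasing in $\lambda$ for $t>0$. ∎

### A.2 Proof of Corollary 1

If a common $g$ exists, apply the construction of part (b) with the same $\lambda$ at both profiles.

Conversely, a competitor gives solutions $(\alpha_k,\beta)$ of (3) for $C_1$ and $C_2$, with the same $\beta$. If $\beta$ is the identity, so are both $\alpha_k$, and we conclude as in part (a).

Otherwise, Lemma 1 gives $C_k=G_k(f_kg_k)$ and shows that $\beta$ has no fixed point. Put $E_k=\log g_k$. By (3), $E_k\circ\beta-E_k$ is constant, so $E_2'/E_1'$ is invariant under $\beta$.

This ratio is definable, because $E_k'$ is a constant multiple of $(\partial_yC_k/\partial_uC_k)(1/2,\cdot)$. An orbit of $\beta$ or of $\beta^{-1}$ tends to $0$, so the ratio is not strictly monotone near $0$. It is therefore constant there, and everywhere by analyticity.

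Thus $g_2=cg_1^\gamma$ with $c,\gamma>0$. Absorbing $c$ and $\gamma$ into $f_2$ and $G_2$ gives a common $g$. ∎

### A.3 Proof of Theorem 2

**Proof of part (a).** Let a competitor have burden match $\bar\phi$ on $\bar{\mathcal I}$ and delay law $\bar K$. Put $J=a_1(\bar{\mathcal I})$ and $\alpha=a_0\circ\bar\phi\circ a_1^{-1}$. For $u\in J$, the function $p(u,t)=P_1(a_1^{-1}(u),t)$ has two representations:

$$p(u,t)=\int_0^{b_0(t)}\kappa_t(y)\,C_y(u,y)\,dy=\int_0^{b_0(t)}\bar\kappa_t(y)\,C_y(\alpha(u),y)\,dy. \tag{4}$$

Here $\kappa_t(y)=K(b_0^{-1}(y),[0,t])$, and $\bar\kappa_t$ is defined in the same way from $\bar K$.

*The data determine the chain of spaces.* Set

$$M_k(t)=\int_0^{b_0(t)}\kappa_t(y)\,k\,y^{k-1}\,dy.$$

Because $P_1>0$, every $M_k(t)$ is positive. Also $M_{k+1}(t)\le2b_0(t)M_k(t)$, so $M_{k+1}=o(M_k)$ as $t\downarrow0$.

Let $\ell$ be a finite linear combination of point evaluations on $J$. Define $k(\ell)=\min\{k:\ell(c_k)\ne0\}$.

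If $k=k(\ell)$ is finite, then $\ell\{C_y(\cdot,y)\}=k\,\ell(c_k)\,y^{k-1}\{1+O(y)\}$. Since $\kappa_t\ge0$,

$$\ell\{p(\cdot,t)\}=\ell(c_k)\,M_k(t)\{1+o(1)\}.$$

If $k(\ell)=\infty$, analyticity gives $\ell\{p(\cdot,t)\}=0$.

Thus $p$ determines which $\ell_0$ have $k(\ell_0)<\infty$. For each such $\ell_0$,

$$\big\{\ell:\ \ell\{p(\cdot,t)\}=o(\ell_0\{p(\cdot,t)\})\big\}=\{\ell:k(\ell)>k(\ell_0)\}.$$

The right side is the annihilator of $\mathcal V_{k(\ell_0)}|_J$.

A finite-dimensional space of functions is determined by its annihilator among these $\ell$. The finite values of $k(\ell_0)$ are exactly the indices at which $\mathcal V_k|_J$ grows. Hence $p$ determines the set of spaces $\{\mathcal V_k|_J:k\ge1\}$.

The same argument applied to the second representation in (4) shows that this set equals $\{\mathcal V_k\circ\alpha:k\ge1\}$. Both $J$ and $\alpha(J)$ are nondegenerate intervals, so analyticity gives

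$$\dim(\mathcal V_k|_J)=\dim\mathcal V_k=\dim(\mathcal V_k\circ\alpha).$$

A chain has at most one member of each dimension. Therefore

$$\mathcal V_k\circ\alpha=\mathcal V_k|_J\qquad\text{for every }k. \tag{5}$$

*An invariant chain is spanned by powers.* For $k=1$, (5) gives $c_1\circ\alpha=\lambda c_1$ with $\lambda>0$. Since $c_1(0)=0$ and $c_1'>0$, we may use $x=c_1(u)$ as an analytic coordinate, including at $0$.

By (5) and analytic continuation down to $x=0$, the Taylor series of the members of $\mathcal V_k$ form a finite-dimensional space invariant under

$$A:\ \sum_jF_jx^j\longmapsto\sum_j\lambda^jF_jx^j .$$

Suppose that $\lambda\ne1$, so that the numbers $\lambda^j$ are distinct. The minimal polynomial of $A$ on this space vanishes at $\lambda^j$ whenever $x^j$ occurs in one of its members. Only finitely many powers can therefore occur.

Lagrange interpolation polynomials in $A$ isolate each of these powers. So every $\mathcal V_k$ is spanned by powers of $c_1$, contrary to the hypothesis.

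Hence $\lambda=1$ and $\alpha$ is the identity. The endpoint argument in A.1 identifies the domain, and Proposition 1 identifies the effects.

**Proof of part (b).** Order the powers $x^{n_1},\dots,x^{n_r}$ by the steps $d_1<\dots<d_r$ at which they enter the chain. Then

$$C(u,y)=\sum_{j=1}^r x^{n_j}g_j(y),\qquad x=c_1(u),$$

where $g_j$ vanishes at $0$ to exact order $d_j$. This holds first near $y=0$. Each $g_j$ is a fixed linear combination of finitely many functions $C(u_i,\cdot)$, so it is analytic on $[0,1)$ and the identity extends.

Measure time on the scale $b_0$, and put $\bar y=b_0(H)<1$. Given an undelayed time $y\le\bar y$, let the delayed time $s$ have density $1/2$ on $(y,\bar y]$. Place the remaining mass at a finite time after the horizon, and leave later events undelayed. The observed event density at $s\le\bar y$ is $\frac12\sum_jx^{n_j}g_j(s)$, where $x=c_1(a_1(w))$.

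Now replace $x$ by $\lambda x$ and the delay density by $\{1+h(y,s)\}/2$. The observed density is unchanged if

$$\int_0^s h(y,s)\,g_j'(y)\,dy=(\lambda^{-n_j}-1)\,g_j(s),\qquad j=1,\dots,r. \tag{6}$$

Substitute $y=s\zeta$ and divide equation $j$ by $s^{d_j}$. The functions $\zeta\mapsto g_j'(s\zeta)/s^{d_j-1}$ on $[0,1]$ depend continuously on $s\in[0,\bar y]$. They are linearly independent for every $s$, including $s=0$, where they are multiples of distinct monomials.

Their Gram matrices are thus uniformly invertible. The rescaled right sides of (6) are $O(|\lambda-1|)$ uniformly in $s$. Solving within their span gives a measurable $h$ with $\sup|h|=O(|\lambda-1|)$.

For $\lambda$ near $1$, the new density lies in $[0,1]$ and has total mass below one. It extends to a valid delay law, and overlap persists. The data are the same, but the treated burden differs at every $w$. ∎

### A.4 Proof of Theorem 3a

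Let $d_j(w)$ and $e_j(w)$ be $\partial_wP_0$ and $\partial_tP_0$ at $(\phi(w),\psi(t_j))$, and put $m_j=e_j/d_j$. A superscript $\circ$ denotes the reference law, for which these functions are continuous and positive.

*Choice of $t_2$.* Up to a constant factor, $m_1^\circ/m_2^\circ$ equals

$$m(u,b_1^\circ(t_1))\big/m(u,b_1^\circ(t_2)),\qquad u=a_1^\circ(w),$$

where $m=C_y/C_u$ for the reference kernel.

Suppose that this ratio is constant on $I$ for uncountably many $t_2$. These values accumulate in $(0,\tau)$, so analyticity makes $\partial_u\log m$ independent of $y$. The kernel is then Archimedean, as in Lemma 1.

Thus, for all but countably many $t_2$, the functions $m_1^\circ,m_2^\circ$ are linearly independent on $I$. Fix such a $t_2$.

For a nondecreasing pair $(\bar\phi,\bar\psi)$, define

$$\mathrm{dis}(\bar\phi,\bar\psi)=\sup_{I\times[0,\tau]}|P_1(w,t)-P_0(\bar\phi(w),\bar\psi(t))|.$$

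**Lemma 2.** There are $\eta>0$ and $M<\infty$ such that, for every law in $\mathcal P(\eta)$ and every pair with $\mathrm{dis}(\bar\phi,\bar\psi)\le\eta$,

$$\sup_I|\bar\phi-\phi|+\sum_{j=1}^2|\bar\psi(t_j)-\psi(t_j)|\le M\,\mathrm{dis}(\bar\phi,\bar\psi).$$

**Proof.** Both $(\bar\phi,\bar\psi)$ and $(\phi,\psi)$ have discrepancy at most $3\eta$ under the reference law.

By Helly's theorem, any sequence of such pairs with $\eta\to0$ has a pointwise convergent subsequence. Its limit is an alignment for the reference law, and so equals $(\phi^\circ,\psi^\circ)$ by Theorem 1. Monotonicity and continuity of the limit make the convergence uniform. Both pairs are therefore uniformly within $o(1)$ of $(\phi^\circ,\psi^\circ)$ as $\eta\to0$.

Bounded second derivatives and $|P_0-P_0^\circ|\le\eta$ give $\nabla P_0-\nabla P_0^\circ=O(\sqrt\eta)$ away from $t=0$.

Write $\xi=\bar\phi-\phi$ and $\gamma_j=\bar\psi(t_j)-\psi(t_j)$, and let $N=\sup|\xi|+|\gamma_1|+|\gamma_2|$. The mean value theorem yields

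$$\sup_I|\xi+m_j^\circ\gamma_j|\lesssim \mathrm{dis}(\bar\phi,\bar\psi)+o(1)N,\qquad j=1,2.$$

Subtraction bounds $m_1^\circ\gamma_1-m_2^\circ\gamma_2$. Linear independence then bounds $\gamma_1$ and $\gamma_2$, and either inequality bounds $\xi$. Absorbing the term $o(1)N$ proves the lemma. ∎

By shrinking $\eta$, we may also assume the following throughout $\mathcal P(\eta)$.

- The points $(\phi(w),\psi(t_j))$ stay a fixed distance inside $(0,1)\times(0,H)$.
- The functions $d_j$ and $\partial_wP_1(\cdot,\tau)$ are bounded below on $I$.
- The Gram matrix of $(m_1,-m_2)$ is uniformly invertible.

In particular, $\phi'=\partial_wP_1(\cdot,\tau)/d_1$ is bounded below. All stochastic orders below are uniform over $\mathcal P(\eta)$.

**Lemma 3.** $\max_z\sup_{w,t}|\hat P_z-P_z|=O_p(\epsilon_n)$.

**Proof.** Take $h=h_1$ or $h=h_2$. Bernstein's inequality and the density bounds show that, with probability tending to one, two properties hold for every group. Its size is $N\asymp nh^{1+q}$. Its design matrix, with covariates centered and divided by $h$, has eigenvalues of order $N$.

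The fitted value is then a weighted sum with weights $O(1/N)$ that reproduces affine functions.

Let $O_i(t)$ be the pseudo-outcome formed with the true dropout law. It is bounded by $L$, and its conditional mean is the conditional risk. Smoothing $O_i(t)$ therefore has bias $O(h^2)$, uniformly in $t$.

Bitouzé, Laurent and Massart (1999) prove that a Kaplan–Meier estimator $\hat F$ from $n$ observations, with censoring survival function $\bar G$, satisfies

$$\Pr\{\sqrt n\,\|\bar G(\hat F-F)\|_\infty>x\}\le2.5\,e^{-2x^2+c_0x}$$

for a universal $c_0$. Apply this within each arm, exchanging the roles of event and dropout. By Assumption 4, replacing $O_i$ with $\hat O_i$ changes all fitted values by $O_p(n^{-1/2})$.

For the remaining noise, condition on covariates and treatments, and use $O_i(t)=O_i(H)\mathbb I\{Y_i\le t\}$. After symmetrization, the supremum over $t$ for each scaled regression coefficient is a maximum of Rademacher partial sums, ordered by $Y_i$. Doob's inequality bounds its expectation by $O(N^{-1/2})$.

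The bounded differences inequality and a union bound over bins then give $O_p(\sqrt{\log n/N})$. For $h=h_1$, this and the bias are both of order $\epsilon_n$. ∎

**Proof of the theorem.** Let $E_n=\max_z\sup|\hat P_z-P_z|$. Step functions approximate the true pair uniformly, so the infimum in (2) is at most $2E_n$. Hence

$$\mathrm{dis}(\hat\phi,\hat\psi)\le4E_n+1/n.$$

Lemmas 2 and 3 show that $\xi=\phi-\hat\phi$ and $\gamma_j=\psi(t_j)-\hat s_j$ are uniformly $O_p(\epsilon_n)$. Since the risks are Lipschitz in $w$, this proves the bounds for $\hat\pi_{\rm prev}$ and $\hat\pi_{\rm post}$.

The difference quotients have uniform error $O_p(h_1+\epsilon_n/h_1)=O_p(\epsilon_n^{1/2})$. Define the population residual

$$R_j^0(w)=P_1(w,t_j)-P_0(\hat\phi(w),\hat s_j).$$

By (1) and Taylor's theorem,

$$R_j^0=\hat d_j\,\xi+\hat e_j\,\gamma_j+O_p(\epsilon_n^{3/2}).$$

Consequently,

$$R_1^0/\hat d_1-R_2^0/\hat d_2=\hat m_1\gamma_1-\hat m_2\gamma_2+O_p(\epsilon_n^{3/2}).$$

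With probability tending to one, the estimated Gram matrix has a bounded inverse. So $\hat\gamma_1-\gamma_1$ equals $O_p(\epsilon_n^{3/2})$ plus four terms of the forms

$$\int_I k(w)(\tilde P_1-P_1)(w,t_j)\,dw,\qquad \int_I k(w)(\tilde P_0-P_0)(\hat\phi(w),\hat s_j)\,dw. \tag{7}$$

Each weight $k$ is bounded and depends only on the first half of the sample.

By the proof of Lemma 3, smoothing bias and dropout estimation contribute $O_p(h_2^2+n^{-1/2})=O_p(r_n)$ to (7).

To bound the noise, condition on the first half and on the second half's covariates and treatments. Distinct groups are then independent. For a bin $B$, let $\nu(B)$ be the Lebesgue measure of $\{w\in I:\hat\phi(w)\in B\}$.

Since $\phi'$ is bounded below and $\epsilon_n=o(h_2)$, we have $\max_B\nu(B)\lesssim h_2$ with probability tending to one. Also $\sum_B\nu(B)\le1$. The conditional variance of the second form in (7) is thus at most a constant times

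$$\sum_B\frac{\nu(B)^2}{nh_2^{1+q}}\lesssim\frac1{nh_2^q}\asymp r_n^2 .$$

The first form is bounded in the same way, with the identity in place of $\hat\phi$.

Finally, $3/(5+q)>2/(4+q)$ for every $q\ge0$, so $\epsilon_n^{3/2}=o(r_n)$. Hence $\tilde\psi(\tau)-\psi(\tau)=\hat\gamma_1-\gamma_1=O_p(r_n)$. ∎

### A.5 Proof of Theorem 3b

Let $(\xi_1,\xi_2)$ be standard bivariate normal with correlation $\rho$, independent of $(X,Z)$. A patient is uncured when $\xi_1\le A_Z(X)$, and then $\log T=\mu_Z(V)+\xi_2$. The reference law has $A_z=w-z/4$ and $\mu_z=z/4$.

Give the statistician

$$\big(X,\ Z,\ \xi_1-A_Z(X),\ \xi_2+\mu_Z(V)\big),$$

which determines the cure status and the uncensored event time. This is a Gaussian shift experiment. Perturbing $A_1$ or $\mu_1$ by a function $\zeta$ gives an $n$-sample Kullback–Leibler divergence of at most a constant times $n\int\zeta^2$.

Let $\kappa$ be a smooth, compactly supported bump with $\kappa(0)=1$, in the appropriate dimension.

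*Delay.* Add $c_1h^2\kappa((v-v_0)/h)$ to $\mu_1$, with $h=n^{-1/(4+q)}$. When $q=0$, this is the constant $c_1n^{-1/2}$.

The divergence is $O(c_1^2)$, and $\psi(\tau)=\tau e^{-\mu_1(v_0)}$ changes by order $c_1r_n$. Le Cam's two-point bound gives the first claim (Tsybakov, 2009, Theorem 2.2).

*Prevention.* Take $h=(\log n/n)^{1/(5+q)}$. Choose $M\asymp1/h$ points $x_j=(w_j,v_0)$ with $w_j\in I$, spaced so that the bumps $\kappa((x-x_j)/h)$ have disjoint supports. Under hypothesis $j$, add $c_1h^2\kappa((x-x_j)/h)$ to $A_1$.

The derivative of $P^*(w,H)$ with respect to $A_1$ is bounded below. The functions $\pi_{\rm prev}$ under these hypotheses and the reference law are therefore pairwise separated by order $c_1\epsilon_n$ in the supremum norm.

Each divergence from the reference law is $O(c_1^2\log n)$, which is below $(\log M)/10$ for small $c_1$. The multiple-hypothesis bound gives the second claim (Tsybakov, 2009, Theorem 2.5).

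*Membership in the class.* In both constructions the perturbations tend to zero together with their first derivatives, and their second derivatives are $O(c_1)$. The burdens remain strictly increasing, and the conditions $I\subset\mathcal I$ and $\tau\in\mathcal T$ persist.

The bivariate normal distribution function has bounded first and second derivatives. All hypotheses therefore belong to $\mathcal P(\eta)$ when $L$ and $n$ are large enough. ∎
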